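# On the Shortest Horizon that Preserves Policy Ordering in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When episodes are cut at a finite horizon, Potential-Based Reward Shaping (PBRS) can change the ordering of policies. A horizon of order $(1-\gamma)^{-1}\log(1/\epsilon)$ is known to protect all comparisons with performance gap at least $\epsilon$. We ask how short the horizon can be if the reshaped return is replaced by an arbitrary function of the episode. We first prove a dichotomy. In a Markov Decision Process (MDP) with $n$ states, either $n^2$ steps order all stationary randomized policies exactly, or $\Theta(\log(1/\epsilon))$ steps are needed. A polynomial-time graph test tells the two cases apart. We then show that, for fixed $n$, the optimal dependence on the discount factor is $(1-\gamma)^{-1/2}$. This rate is attained by reweighting rewards according to the states visited, with no knowledge of the dynamics and no reversibility or mixing assumption. PBRS needs order $(1-\gamma)^{-1}$ already with two states, whatever the potential.

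## 1 Introduction

Reinforcement Learning (RL) tasks are commonly specified by an infinite discounted return, but agents are trained on finite episodes. Whatever number is assigned to an episode, its expectation should rank policies as the task does. PBRS [16] has this property over an infinite horizon and may lose it after truncation [7, 9].

Canonaco et al. [2] showed that the ordering is restored once the horizon exceeds a threshold. Their threshold is logarithmic in the inverse of the smallest performance gap between two policies, and proportional to the effective horizon $1/(1-\gamma)$. For randomized policies the smallest gap is zero, so the threshold is infinite. It is then natural to ask whether these two dependences come from using potentials, or from truncation itself.

We answer this question by optimizing over all ways of scoring an episode. Our contributions are:

- A characterization of the MDPs whose randomized policies can be ordered exactly at a finite horizon, together with a polynomial-time test. In every other MDP, every score needs a horizon logarithmic in the inverse gap (Theorem 1 and Proposition 1).
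- Reward weights, depending only on the visited states, that approximate the return in every $n$-state MDP at a horizon proportional to $(1-\gamma)^{-1/2}$, up to a logarithm (Theorem 2). To our knowledge, such rates were previously available only under spectral assumptions such as reversibility.
- Lower bounds showing that no score improves the exponent $1/2$, that PBRS has exponent $1$, and that weights depending only on time have exponent at least $n/(n+2)$ (Theorem 3 and Proposition 3).

Like the bias analysis of [2], these results concern expected scores. We do not bound the variance of our scores, and the constant in Theorem 2 is $2^{O(n^2)}$.

## 2 Background

### 2.1 MDPs and Policies

We consider finite MDPs $\{\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho\}$ with $n$ states, rewards in $[0,\bar R]$ and $\gamma\in(0,1)$. We write $\delta=1-\gamma$. Policies are stationary and may be randomized. A policy is *interior* if all its action probabilities are positive. A policy $\pi$ has transition matrix $P_\pi$, discounted occupancy $d^\pi=\rho(I-\gamma P_\pi)^{-1}$ and return $J(\pi)=\rho V^\pi$. Distributions are row vectors, and $P_{s,a}=\mathcal P(\cdot|s,a)$.

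Given a reference policy $\pi_0$, put $G=(I-\gamma P_{\pi_0})^{-1}$ and $d=\rho G$. Let $A(s,a)=Q^{\pi_0}(s,a)-V^{\pi_0}(s)$ be its advantage, and let

$$K(s,a;t)=\gamma\big(P_{s,a}-P_{\pi_0}(s,\cdot)\big)G(\cdot,t).$$

Thus $K(s,a;t)$ measures how playing $a$ once at $s$ changes the occupancy of $t$. Averaging over $a\sim\pi(\cdot|s)$ gives a vector $A_\pi$ and a matrix $K_\pi$, whose rows vanish wherever $\pi$ agrees with $\pi_0$. The identity $(I-\gamma P_\pi)G=I-K_\pi$ and the performance difference formula give

$$d^\pi=d(I-K_\pi)^{-1},\qquad J(\pi)-J(\pi_0)=d^\pi A_\pi. \tag{1}$$

### 2.2 Potential-Based Reward Shaping

PBRS adds $\gamma\phi(s')-\phi(s)$ to the reward of each transition. On a trajectory $\tau=(s_0,a_0,\dots,s_H)$, the reshaped return is

$$\sum_{t<H}\gamma^tr_t+\gamma^H\phi(s_H)-\phi(s_0),\qquad r_t=r(s_t,a_t,s_{t+1}). \tag{2}$$

Time-dependent potentials [6, 9] give the same expression, up to a term whose expectation does not depend on the policy.

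### 2.3 Polynomial Tools

We use the following published facts. Here $T_H$ is the Chebyshev polynomial of degree $H$.

- **(F1)** If a real polynomial $f$ of degree at most $H$ is bounded by $1$ on $[-1,1]$, then $|f'|\le H^2$ there, and $|f(x)|\le|T_H(x)|$ for real $|x|\ge1$ [19].
- **(F2)** Let $E\subset\mathbb C$ be a polygonal arc, and $g$ the Green function of its complement with pole at infinity. If $\deg f\le H$, then $|f(z)|\le e^{Hg(z)}\max_E|f|$ [18]. By Cauchy's estimate, the coefficients of $f$ are therefore at most $C_E^H\max_E|f|$ in absolute value.
- **(F3)** Let $P$ be an $n\times n$ substochastic matrix, and $e_k$ the sum of the $k\times k$ principal minors of $I-P$, with $e_0=1$. Then $e_k\ge0$ and $e_k^2\ge e_{k-1}e_{k+1}$. This follows from Holtz's theorem that M-matrices satisfy Newton's inequalities [11].
- **(F4)** If $a_0,\dots,a_n>0$ and $a_k^2\ge4a_{k-1}a_{k+1}$ for $0<k<n$, then $\sum_ka_kz^{n-k}$ has only real zeros [12].
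- **(F5)** If $L$ is the Laplacian of a weighted digraph on $n$ vertices, then the determinant and the adjugate entries of $\delta I+L$ are polynomials in the weights, with nonnegative coefficients and degree less than $n$ [3].

## 3 Scores for Finite Episodes

A *score of horizon $H$* is any real function $\psi$ of $(s_0,a_0,\dots,s_H)$. It may use full knowledge of the MDP, but it is the same function for every policy. Its expectation $\Psi(\pi)=\mathbb E_\pi[\psi]$ is a polynomial of degree at most $H$ in the action probabilities.

We call $\psi$ *$\epsilon$-faithful* if

$$J(\pi)-J(\pi')\ge\epsilon\quad\Longrightarrow\quad\Psi(\pi)>\Psi(\pi')$$

for all policies $\pi,\pi'$. We call it *exact* if $\Psi$ is a strictly increasing function of $J$.

Let $H^*(\epsilon)$ be the smallest horizon of an $\epsilon$-faithful score. Let $H^{\rm PBRS}(\epsilon)$ be the same quantity for scores of the form (2), where the potential may depend on $\epsilon$.

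The expectation of (2) is $J(\pi)-\rho\phi+\gamma^H\mathbb E_\pi[\phi(s_H)-V^\pi(s_H)]$. If $\phi$ takes values in $[0,\Phi]$, it is therefore $\epsilon$-faithful as soon as $\gamma^H(\Phi+\bar R/\delta)<\epsilon$. This is the argument of [2, Theorem 3]. With $\phi=0$ and $\epsilon\le\bar R/\delta$, it gives

$$H^*(\epsilon)\le H^{\rm PBRS}(\epsilon)\le1+\frac1\delta\log\frac{\bar R}{\delta\epsilon}. \tag{3}$$

The next two sections examine the two factors in this bound.

## 4 Dependence on the Performance Gap

In this section we discard the states that cannot be reached from $\rho$, and we assume that $J$ is not constant.

A function of the policy is *multi-affine* if it is affine in each $\pi(\cdot|s)$ when the other states are held fixed. We call an MDP *flat* if $J$ is multi-affine, or if $1/(c-J)$ is multi-affine for some real $c$ not attained by $J$. In the first case we set $c=\infty$.

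**Theorem 1 (Bounded or Logarithmic Horizon).**

*(a) A flat MDP has an exact score of horizon $n^2$.*

*(b) In every other MDP, $H^*(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$. In particular, no score of any finite horizon is exact.*

Part (a) needs a construction, because not every polynomial is the expectation of a score. It is proved in Appendix A.2.

For part (b), take an interior $\pi_0$ and a policy $\pi$ that differs from it only at a state $s$. By (1),

$$J\big(\pi_0+x(\pi-\pi_0)\big)=J(\pi_0)+\frac{x\,d(s)A_\pi(s)}{1-xK_\pi(s,s)}. \tag{4}$$

If $A_\pi(s)\ne0$, we call the interior policies on this line a *segment*. On a segment, $J$ is a Möbius function of $x$. We call its value at $x=\infty$ the *asymptote* of the segment. The asymptote belongs to $\mathbb R\cup\{\infty\}$ and is not attained on the segment.

*Proof of Theorem 1(b).* The upper bound is (3). For the lower bound, we first find two segments with different asymptotes on which the ranges of $J$ overlap.

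Every interior policy lies on a segment: if all its advantages vanished, (1) would make $J$ constant. The ranges of the segments are thus open intervals that cover the interval of returns of interior policies.

Suppose that overlapping ranges always came with equal asymptotes. By connectedness, all segments would share one asymptote $c$. Then $1/(c-J)$, or $J$ itself if $c=\infty$, would be affine on every segment, and constant on every other line of the form (4). It would be multi-affine on interior policies, and by continuity the MDP would be flat.

So there are two segments, with asymptotes $c_1\ne c_2$, whose ranges both contain a nondegenerate compact interval $I$. Let $z(v)$ be a real Möbius map with $z(c_1)=\infty$ and $z(c_2)=0$. Then $z(J)$ is an affine function of $x$ on the first segment, and $1/z(J)$ is an affine function of $x$ on the second.

Take an $\epsilon$-faithful score of horizon $H$, with $\epsilon$ small. Let $f_i(v)$ be its expectation at the policy of return $v$ on segment $i$. There are polynomials $p,q$ of degree at most $H$ such that

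$$f_1(v)=p(z(v)),\qquad f_2(v)=q(1/z(v)).$$

Faithfulness makes $p$ nonconstant, so $H\ge1$. Let $\alpha>0$ be the largest absolute value of a coefficient of $p$ other than the constant term.

For $v\in I$, both $f_1(v)$ and $f_2(v)$ lie between $f_1(v-\epsilon)$ and $f_1(v+\epsilon)$. Bounding $f_1'$ on a fixed neighbourhood of $I$ gives

$$|p(z)-q(1/z)|\le\epsilon\,\alpha\,C_1^H\qquad\text{for } z\in z(I).$$

The polynomial $z^H\big(p(z)-q(1/z)\big)$ has degree at most $2H$. It has a coefficient of absolute value $\alpha$, since $q$ contributes no power above $z^H$. Applying (F2) on the interval $z(I)$ yields $\alpha\le\epsilon\,\alpha\,C_2^H$. The constants $C_1,C_2>1$ depend only on the choices made for the MDP, so $H\ge\log(1/\epsilon)/\log C_2$. ∎

The proof uses only the degree of $\Psi$. It therefore also covers scores computed jointly from several episodes with $H$ transitions in total.

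Flatness can be checked at a single policy. Fix an interior $\pi_0$ and a pair with $A(\bar s,\bar a)\ne0$. Define

$$\kappa=\frac{K(\bar s,\bar a;\bar s)}{d(\bar s)A(\bar s,\bar a)},\qquad B(s,a;t)=K(s,a;t)-\kappa A(s,a)d(t).$$

The *influence graph* has an edge $s\to t$ whenever $B(s,a;t)\neq0$ for some $a$. Let $\mathcal S_*$ be the set of states that have a path, possibly empty, to a state with a nonzero advantage.

**Proposition 1 (Flatness Test).** *The MDP is flat if and only if the influence graph has no directed cycle within $\mathcal S_*$, where loops count as cycles. In that case, $\mathcal S_*$ is the set of states $s$ such that $J$ depends on $\pi(\cdot|s)$.*

The proof is in Appendix A.1. The test needs one matrix inversion and a graph search, so it runs in polynomial time on rational inputs.

With at least two states and two actions, almost no MDP is flat. Indeed, flatness requires the ratio defining $\kappa$ to be the same at different states. Its numerator is nonzero for generic dynamics, and the advantages at different states can be varied independently through the rewards.

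## 5 Dependence on the Discount Factor

Theorem 1 shows that the logarithm in (3) can rarely be removed. The factor $1/\delta$, in contrast, can always be improved when the number of states is fixed.

### 5.1 A Square-Root Horizon

**Theorem 2 (Square-Root Horizon).** *Fix a set of $n$ states and $\gamma,\epsilon\in(0,1)$. There are a horizon*

$$H\le\frac{2^{O(n^2)}}{\sqrt{1-\gamma}}\,\log\frac{2}{\epsilon(1-\gamma)}$$

*and real weights $\omega(s_0,\dots,s_t)$, $t<H$, with the following property. In every MDP on these states with discount factor $\gamma$, every policy satisfies*

$$\Big|\,\mathbb E_\pi\Big[\sum_{t<H}\omega(s_0,\dots,s_t)\,r_t\Big]-J(\pi)\Big|\le\epsilon\bar R. \tag{5}$$

In particular, this score is $3\epsilon\bar R$-faithful.

The proof has to overcome two obstacles. Chebyshev acceleration on an interval needs real eigenvalues, which $P_\pi$ need not have. We therefore apply it to the roots of a modified characteristic polynomial. Moreover, a reward weight can only produce a product of transition probabilities along a single walk. We obtain this form from invariance under diagonal conjugation.

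*Proof.* Let $P$ range over all $n\times n$ substochastic matrices, and let $e_k$ be as in (F3). Put

$$D=\det(I-\gamma P)=\det\big(\delta I+\gamma(I-P)\big)=\sum_{k=0}^ne_k\gamma^k\delta^{n-k}.$$

*Step 1: a real-rooted substitute for $D$.* Let $a_k=2^{-k(k-1)}e_k$. By (F3), $a_k^2\ge4a_{k-1}a_{k+1}$. If all row sums of $P$ are below $1$, then all $a_k$ are positive, and (F4) gives

$$\sum_ka_kz^{n-k}=\prod_{i=1}^n(z+\mu_i),\qquad\mu_i\ge0.$$

By continuity of roots, this holds for every substochastic $P$. Since $\sum_i\mu_i=a_1=\operatorname{tr}(I-P)\le n$, the numbers $x_i=\delta+\gamma\mu_i$ lie in $[\delta,\delta+n]$. We have $\prod_ix_i=\sum_ka_k\gamma^k\delta^{n-k}$, so a termwise comparison gives

$$\prod_ix_i\le D\le2^{n(n-1)}\prod_ix_i. \tag{6}$$

*Step 2: a rough inverse of $D$.* Let $N=\lceil\sqrt{n/(2\delta)}\,\rceil$ and $\ell(x)=1+2(\delta-x)/n$. The map $\ell$ sends $[\delta,\delta+n]$ onto $[-1,1]$, and $T_N(\ell(0))\ge1+2N^2\delta/n\ge2$. Hence

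$$f(x)=\frac1x\left(1-\frac{T_N(\ell(x))}{T_N(\ell(0))}\right)$$

is a polynomial of degree at most $\sqrt{n/\delta}$, and $\frac12\le xf(x)\le\frac32$ on $[\delta,\delta+n]$. Define

$$Y=2^{-n^2}\prod_if(x_i).$$

This is a symmetric polynomial in the $\mu_i$, of degree at most $n\sqrt{n/\delta}$. Their $k$-th elementary symmetric function is $a_k$, which has degree at most $k$ in $P$. So $Y$ is a polynomial in the entries of $P$, of degree at most $n\sqrt{n/\delta}$, and it is invariant under conjugation of $P$. By (6),

$$\beta\le DY\le1,\qquad\beta=2^{-n^2-n}.$$

*Step 3: an accurate inverse of $I-\gamma P$.* For an integer $M\ge1$, let

$$W(P)=Y\sum_{l<M}(1-DY)^l\;\operatorname{adj}(I-\gamma P)=\big(1-(1-DY)^M\big)(I-\gamma P)^{-1}.$$

Its entries are polynomials of degree less than $M(n+n\sqrt{n/\delta})$. The entries of $(I-\gamma P)^{-1}$ are at most $1/\delta$, so

$$\big|W_{ij}(P)-(I-\gamma P)^{-1}_{ij}\big|\le e^{-\beta M}/\delta. \tag{7}$$

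*Step 4: from monomials to walks.* Regard a monomial $\prod_{k,l}P_{kl}^{m_{kl}}$ as a directed multigraph with $m_{kl}$ copies of the edge $k\to l$. For every invertible diagonal matrix $\Lambda$, the polynomial identity $W(\Lambda P\Lambda^{-1})=\Lambda W(P)\Lambda^{-1}$ holds. Hence, in every monomial of $W_{ij}$, out-degree minus in-degree equals $\mathbf 1_i-\mathbf 1_j$.

Let $\widetilde W_{ij}$ retain the monomials whose edges, together with the vertex $i$, form a weakly connected graph. By Euler's theorem, each of them is the product of the entries of $P$ along a walk from $i$ to $j$. We must check that discarding the other monomials is harmless.

If $F$ is a power series in $P$, its part supported on exactly the edge set $E$ is

$$\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}F(P|_{E'}).$$

Here $P|_{E'}$ sets the entries outside $E'$ to zero, and is still substochastic. Apply this formula to $F=W_{ij}-(I-\gamma P)^{-1}_{ij}$ and sum over the retained sets $E$. All monomials of $\sum_t\gamma^t(P^t)_{ij}$ are retained, and $\sum_E2^{|E|}\le3^{n^2}$. Thus (7) gives

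$$\big|\widetilde W_{ij}(P)-(I-\gamma P)^{-1}_{ij}\big|\le3^{n^2}e^{-\beta M}/\delta.$$

Choose $M=\lceil\beta^{-1}\log(n3^{n^2}/(\epsilon\delta))\rceil$, so that the right-hand side is at most $\epsilon/n$. For each monomial of $\widetilde W_{ij}$, give its coefficient as weight $\omega$ to one corresponding walk from $i$ to $j$. Give all other walks weight zero.

With $H=\lceil M(n+n\sqrt{n/\delta})\rceil$, the expected score is $\rho\widetilde W(P_\pi)r_\pi$, where $r_\pi$ is the vector of expected one-step rewards. Since $J(\pi)=\rho(I-\gamma P_\pi)^{-1}r_\pi$, this proves (5). ∎

Some dependence on $n$ is unavoidable in Theorem 2, because on a long enough corridor the first reward arrives after the episode ends. For irreducible MDPs, a score that uses the model achieves a polynomial constant (proof in Appendix A.3).

**Proposition 2 (Irreducible MDPs).** *If every policy induces an irreducible chain, then*

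$$\limsup_{\epsilon\to0}\frac{H^*(\epsilon)}{\log(1/\epsilon)}\le3n^2\sqrt{\frac{|\mathcal A|}{1-\gamma}}.$$

### 5.2 Lower Bounds

Let $\mathcal M_\gamma$ have two states and a uniform initial distribution. Each step taken from state $2$ pays $\delta$, and each step taken from state $1$ pays nothing. One action changes the state with probability $1$, and the other changes it with probability $\delta$.

**Theorem 3 (Optimal Scores versus Optimal Potentials).** *For $\gamma\ge0.99$, the MDP $\mathcal M_\gamma$ satisfies*

$$\liminf_{\epsilon\to0}\frac{H^*(\epsilon)}{\log(1/\epsilon)}\ge\frac1{6\sqrt{1-\gamma}},\qquad\liminf_{\epsilon\to0}\frac{H^{\rm PBRS}(\epsilon)}{\log(1/\epsilon)}\ge\frac1{7(1-\gamma)}.$$

The proof is in Appendix A.4. Both bounds assume only faithfulness, which is weaker than approximating $J$.

Together with (3) and Theorem 2, this settles the worst case over MDPs with at most $n$ states, for each fixed $n\ge2$. As $\gamma\to1$, the coefficient of $\log(1/\epsilon)$ is $\Theta((1-\gamma)^{-1/2})$ for the best score and $\Theta((1-\gamma)^{-1})$ for the best potential. The second bound covers $V^*$ and every potential obtained from an abstraction.

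With three or more states, the weights of Theorem 2 have to look at the states. A different discount schedule is not enough.

**Proposition 3 (Time-Only Weights).** *Let $n\ge3$, $\gamma\ge1/2$ and $\epsilon<1/4$. Suppose that weights $\omega_t$ depending only on $t$ satisfy (5) in every $n$-state MDP. Then*

$$H\ge c_n(1-\gamma)^{-n/(n+2)}\log\frac1{4\epsilon}$$

*for a constant $c_n>0$ that depends only on $n$.*

*Proof.* Put $p(z)=\sum_{t<H}\omega_tz^t$. Varying the initial state and the rewards in (5) gives $\|p(P)-(I-\gamma P)^{-1}\|_\infty\le2\epsilon$ for every stochastic $P$.

Take $P=(1-x)I+xC$, where $C$ is a cyclic permutation matrix and $x\in[0,1]$. The eigenvalues of these matrices cover the arc $E$ formed by the line segments from $1$ to $e^{\pm2\pi i/n}$. So the polynomial $1-(1-\gamma z)p(z)$ is bounded by $4\epsilon$ on $E$, and it equals $1$ at $z=1/\gamma$. By (F2), $Hg(1/\gamma)\ge\log(1/(4\epsilon))$.

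At the point $1$, the arc bounds a sector of opening $\pi(n+2)/n$ around the positive real direction. The map $z\mapsto(z-1)^{n/(n+2)}$ sends a fixed small piece of this sector onto a half-disc. There $g$ becomes a bounded harmonic function that vanishes on the diameter. By reflection, $g(1+y)\le C_ny^{n/(n+2)}$ for $0<y\le1$. Taking $y=\delta/\gamma$ finishes the proof. ∎

## 6 Examples

Two deterministic goal-oriented tasks illustrate Theorem 1. In both, the agent can advance from state $1$ to state $2$, and from state $2$ to the goal, where it collects reward $1$. Let $x$ and $y$ be its probabilities of advancing.

### 6.1 A Corridor with Waiting

Suppose that the agent stays in place when it does not advance. Then

$$J=\frac{\gamma xy}{(\delta+\gamma x)(\delta+\gamma y)}.$$

Horizon $2$ orders the deterministic policies correctly, in agreement with [2, Theorem 1]. However, the asymptote in the direction of $x$ is $y/(\delta+\gamma y)$, which varies with $y$. The task is not flat, so no finite-horizon score orders all its randomized policies.

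### 6.2 A Corridor with Restarts

Suppose instead that not advancing at state $2$ leads back to state $1$. Not advancing at state $1$ leads to a side state, which returns to state $1$. Every attempt then takes two steps, and

$$J=\frac{\gamma xy}{1-\gamma^2+\gamma^2xy}.$$

Here $1/(\gamma^{-1}-J)$ is affine in $xy$, so the task is flat. The indicator of success within two steps is an exact score. Yet $J$ is not a polynomial, so no score has expectation $J$. Exact ordering is thus strictly easier than unbiased evaluation.

## 7 Related Works

Ng et al. [16] established the invariance of PBRS over an infinite horizon. Eck et al. [7] and Grześ [9] studied the terminal term in (2), and Cipollone et al. [4] avoided its effect through off-policy learning. The closest work is that of Canonaco et al. [2], from which we take the question of preserving the whole ordering under truncation. Their bound for general MDPs, the guarantees of Sun et al. [21], and the recent estimate in [13] all rest on a tail of size $\gamma^H$. We optimize over all scores and prove matching lower bounds.

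Skalse et al. [20] showed that two nontrivial Markov rewards that never disagree strictly on an open set of policies must induce the same ordering there. Their argument uses the linearity of both objectives in a common occupancy measure, which fails for truncated scores. The Möbius form (4) is known from the geometry of value functions [5, 15]. The link between unbiased estimation from finitely many samples and polynomials goes back to Halmos [10]. Theorem 1 addresses the weaker requirement of matching an ordering.

Goyal and Grand-Clément [8] obtained square-root acceleration of policy evaluation for reversible chains. They also ruled out a general acceleration of first-order methods when the number of states may grow. Akian et al. [1] extended acceleration to certain complex spectra. Theorem 2 has no spectral hypothesis, and Proposition 3 shows that it cannot be obtained from a fixed polynomial in the transition matrix. Trading variance for bias through Chebyshev approximation is familiar from property estimation [22]. Estimators of discounted values from truncated episodes are analysed in [14].

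Finally, methods that bootstrap at time limits [17], or that fit a model across many episodes, do not optimize the expectation of a fixed score. Our lower bounds do not apply to them.

## 8 Conclusions and Future Work

The two factors in the horizon required by PBRS have different origins. The logarithm of the inverse gap is forced by truncation in every MDP that is not flat. Of the effective horizon, only its square root is forced when the number of states is fixed.

Two questions remain open. We do not know whether the constant in Theorem 2 can be made polynomial in $n$. Our scores may also take very large values of both signs, so it would be useful to determine the shortest faithful horizon under a variance constraint.

## A Proofs

### A.1 Proof of Proposition 1

Put $\Delta=J-J(\pi_0)$, $u=\Delta/(1+\kappa\Delta)$ and $\tilde d=d^\pi/(1+\kappa\Delta)$. Let $B_\pi=K_\pi-\kappa A_\pi d$. By (1), $d^\pi(I-B_\pi)=(1+\kappa\Delta)d$. Near $\pi_0$ we therefore have

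$$\tilde d=d(I-B_\pi)^{-1}>0,\qquad u=d(I-B_\pi)^{-1}A_\pi. \tag{8}$$

We first check that the MDP is flat exactly when $u$ is multi-affine near $\pi_0$. In a flat MDP every segment has asymptote $c$, so (4) gives $\kappa=1/(J(\pi_0)-c)$. Then $u=\Delta$ if $c=\infty$, and $u=\kappa^{-1}+\kappa^{-2}/(c-J)$ otherwise.

Conversely, suppose that $u$ agrees near $\pi_0$ with a multi-affine polynomial. The rational identity $(1-\kappa u)(1+\kappa\Delta)=1$, or $u=\Delta$ if $\kappa=0$, then extends to all policies. This gives flatness.

*Acyclic implies flat.* States outside $\mathcal S_*$ have zero advantages and no edges into $\mathcal S_*$. So the formula for $u$ in (8) can be restricted to $\mathcal S_*$. If the graph is acyclic there, the Neumann series is a finite sum over simple paths, and each term is multi-affine.

*Flat implies acyclic.* Let $\mathcal S'\subseteq\mathcal S_*$ be the set of states on which $u$ depends. Consider policies near $\pi_0$ that agree with $\pi_0$ outside $\mathcal S'$. Both

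$$\det(I-B_\pi)\qquad\text{and}\qquad(1-u)\det(I-B_\pi)=\det(I-B_\pi-A_\pi d)$$

are multi-affine, because row $s$ of each matrix is affine in $\pi(\cdot|s)$. For $s\in\mathcal S'$, the polynomial $1-u$ has degree one in the variables of $s$. Degrees add, so $\det(I-B_\pi)$ is constant, and it equals $1$.

Suppose that $\mathcal S'$ contains a cycle. Take a shortest one, $s_1\to\dots\to s_k\to s_{k+1}=s_1$, with actions $a_i$ realizing its edges. Move each $\pi_0(\cdot|s_i)$ by a fraction $x$ towards $a_i$. A shortest cycle has no chords, so the determinant becomes $1-x^k\prod_iB(s_i,a_i;s_{i+1})$. This is not constant, so $\mathcal S'$ is acyclic.

It remains to prove that $\mathcal S_*\subseteq\mathcal S'$. For the same policies, let $y=(I-B_\pi)^{-1}A_\pi$, which is supported on $\mathcal S'$. Let

$$\zeta(s,a)=A(s,a)+\sum_tB(s,a;t)y(t).$$

The derivative of $u$ at state $s$ in the direction $\mathbf 1_a-\pi_0(\cdot|s)$ is $\tilde d(s)\zeta(s,a)$. So $\zeta(s,\cdot)\equiv0$ exactly when $s\notin\mathcal S'$.

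Fix $s\notin\mathcal S'$. Evaluating at $\pi_0$ gives $A(s,\cdot)=0$. Suppose that, for some $a$, $B(s,a;t)\ne0$ for a state $t\in\mathcal S'$, and take the first such $t$ in a topological order. Neither $\zeta(t,\cdot)$ nor any later coordinate of $y$ depends on $\pi(\cdot|t)$.

However, $y(t)=\sum_b\pi(b|t)\zeta(t,b)$ does depend on $\pi(\cdot|t)$, because $\zeta(t,\cdot)$ has mean zero under $\pi_0$ and does not vanish identically. This contradicts $\zeta(s,a)\equiv0$. Hence states outside $\mathcal S'$ have zero advantages and no edges into $\mathcal S'$, so they lie outside $\mathcal S_*$. ∎

### A.2 Proof of Theorem 1(a)

A *guide* for a state $j$ is a set $U_j$ of states that can be listed, starting with $j$, so that every action at any other member has a possible successor earlier in the list.

Fix a guide for each state under consideration. A word $\sigma=(j_1,a_1)\cdots(j_k,a_k)$ is *readable* if

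$$\rho(U_{j_1})>0\qquad\text{and}\qquad P_{j_l,a_l}(U_{j_{l+1}})>0\quad\text{for }l<k.$$

Its monomial is $[\sigma]=\prod_l\pi(a_l|j_l)$. The empty word is readable and has monomial $1$.

**Lemma 1 (Reading a Word).** *If $\sigma$ is readable and has length $k$, then $[\sigma]$ is the expectation of a score of horizon $nk$.*

*Proof.* Prescribe a possible initial state in $U_{j_1}$. While the trajectory is heading for $j_l$, allow any action, and prescribe for that action a possible successor earlier in the list of $U_{j_l}$. On arrival at $j_l$, require the action $a_l$. If $l<k$, prescribe a possible successor in $U_{j_{l+1}}$. Each letter takes at most $n$ steps.

The score is zero if a requirement or a prescription is violated. Otherwise it is the product of the inverse probabilities of the prescribed initial state and transitions. Each step towards $j_l$ then contributes a factor of conditional mean $1$, and the step at $j_l$ contributes a factor of conditional mean $\pi(a_l|j_l)$. ∎

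*Proof of Theorem 1(a).* We show that the function $u$ of Appendix A.1, which is strictly increasing in $J$, is a linear combination of monomials of readable words of length at most $n$.

*Choice of reference policy.* Number $\mathcal S_*$ as $1,\dots,m$ in topological order, and place the other states afterwards. Put $\lambda=\kappa A$. Proposition 1 gives

$$K(s,a;t)=\lambda(s,a)d(t)\ \text{ for }t\le\min(s,m),\qquad A(s,\cdot)=0\ \text{ for }s>m. \tag{9}$$

This holds for every interior $\pi_0$, with $\kappa=1/(J(\pi_0)-c)$. All quantities are continuous in $\pi_0$, and there are finitely many numberings. By passing to a subsequence, (9) holds for every reference policy, under some numbering.

If $c$ is finite and above the range of $J$, choose $\pi_0$ to maximize the value at every state. If $c$ is below the range, choose it to minimize the value at every state. If $c=\infty$, then $\kappa=0$ and any choice will do. In all cases, $\lambda\ge0$.

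*Guides.* For $j\le m$, let $T$ be the hitting time of $\{1,\dots,j\}$, and let

$$h_j(s)=\mathbb E_{\pi_0}\big[\gamma^T\mathbf 1\{s_T=j\}\mid s_0=s\big].$$

Then $h_j(j)=1$, and $h_j(i)=0$ for $i<j$. The vector $(I-\gamma P_{\pi_0})h_j$ vanishes at all $s>j$, so $h_j$ is a combination of the first $j$ columns of $G$. Thus (9) implies

$$\gamma P_{s,a}h_j=\gamma(P_{\pi_0}h_j)(s)+\lambda(s,a)\,\rho h_j\qquad\text{for }s\ge j. \tag{10}$$

For $s>j$, the right-hand side is at least $h_j(s)$. If $h_j(s)>0$, every action at $s$ therefore has a successor with a strictly larger value of $h_j$. Hence $U_j=\{h_j>0\}$, listed by decreasing $h_j$, is a guide.

*A recursion.* Let $\eta_j=1-\gamma(P_{\pi_0}h_j)(j)>0$ and $w_j=1-\sum_{i\le j}\tilde d(i)\lambda_\pi(i)$. Substitute (10) into $d^\pi(I-\gamma P_\pi)h_j=\rho h_j$, and divide by $1+\kappa\Delta=1+d^\pi\lambda_\pi$. This gives

$$\eta_j\tilde d(j)=(\rho h_j)\,w_{j-1}+\gamma\sum_{i<j}\sum_a\tilde d(i)\,\pi(a|i)\,P_{i,a}h_j. \tag{11}$$

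By definition, $w_0=1$ and

$$w_j=w_{j-1}-\sum_a\lambda(j,a)\,\tilde d(j)\,\pi(a|j). \tag{12}$$

Say that a word *leads to $j$* if it is readable after a letter with state $j$ is appended. We prove two claims by induction on $j$.

1. The function $\tilde d(j)$ is a linear combination of products $[\sigma][\sigma']$, where $\sigma$ leads to $j$ and $\sigma'$ is readable. Both words use only states below $j$, and their total length is less than $j$.
2. The function $w_j$ is a linear combination of monomials of readable words that have length at most $j$ and use only states up to $j$.

For the first claim, use (11). If $\rho h_j>0$, the empty word leads to $j$. If $\sigma$ leads to $i$ and $P_{i,a}h_j>0$, then $\sigma(i,a)$ leads to $j$.

For the second claim, use (12). It suffices to show that $\sigma(j,a)\sigma'$ is readable whenever $\lambda(j,a)>0$. If $\sigma'$ is nonempty, its first state $i<j$ satisfies $\rho h_i>0$. By (10),

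$$\gamma P_{j,a}h_i\ge\lambda(j,a)\,\rho h_i>0,$$

as required.

If $\kappa\ne0$, then $u=(1-w_m)/\kappa$, and the second claim applies. If $\kappa=0$, then every $w_j$ equals $1$, so every $\sigma'$ can be taken empty. The first claim then applies to $u=\sum_{j\le m}\sum_a\tilde d(j)\pi(a|j)A(j,a)$. In both cases, Lemma 1 gives a score of horizon $n^2$ with expectation $u$. ∎

### A.3 Proof of Proposition 2

The whole state space is a guide for every $j$. Otherwise, each state outside a maximal guide would have an action that avoids the guide, and some policy would be reducible. So every word is readable. By Lemma 1, every polynomial of degree $k$ in $\pi$ is the expectation of a score of horizon $nk$.

Extend $J$ to $x\in\mathbb C^{\mathcal S\times\mathcal A}$ by $J(x)=\rho M(x)^{-1}r_x$. Here $r_x$ is the linear extension of $r_\pi$, and row $s$ of $M(x)$ is

$$\delta\mathbf 1_s+\gamma\sum_ax_{s,a}(\mathbf 1_s-P_{s,a}).$$

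For real $x\ge0$, the matrix $M(x)^{-1}$ is nonnegative, with row sums $1/\delta$.

Put $\eta=\delta/(8|\mathcal A|)$, and define $\theta>0$ by $\sinh\theta=\sqrt\eta/n$. Then $\theta\ge\sqrt{\delta/|\mathcal A|}/(3n)$. Let each coordinate of $x$ lie in the closed ellipse

$$\{(1-\cos(\alpha+i\beta))/2:\ \alpha\in\mathbb R,\ |\beta|\le\theta\},$$

and let $y_{s,a}=x_{s,a}+\eta$. Each $y_{s,a}$ has positive real part. Using $|\sin\alpha|/(b-b'\cos\alpha)\le(b^2-b'^2)^{-1/2}$ with $b=1+2\eta$ and $b'=\cosh\beta$, we obtain

$$\sin^2(\arg y_{s,a})\le\frac{\sinh^2\beta}{b^2-1}\le\frac1{4n^2}.$$

Thus $|\arg y_{s,a}|\le\pi/(4n)$. By (F5), $|\det M(y)|\ge\frac12\det M(|y|)$, and $|\operatorname{adj}M(y)|\le\operatorname{adj}M(|y|)$ entrywise. So $\|M(y)^{-1}\|_\infty\le2/\delta$. Since $\|M(y)-M(x)\|_\infty\le2|\mathcal A|\eta=\delta/4$, the matrix $M(x)$ is invertible.

Hence $J$ is holomorphic on a neighbourhood of the product of the ellipses. By Cauchy's estimate, its Chebyshev coefficients on the unit cube are $O(e^{-\theta k})$ at total degree $k$. Truncating at total degree $(1+o(1))\theta^{-1}\log(1/\epsilon)$ gives a uniform error below $\epsilon/2$, and therefore an $\epsilon$-faithful score. Multiplying this degree by $n$ proves the claim. ∎

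### A.4 Proof of Theorem 3

A policy corresponds affinely to the probabilities $p,q\in[\delta,1]$ of leaving states $1$ and $2$. With $\nu=1-p-q$, induction gives

$$\Pr(s_t=2)=\frac12+\frac{p-q}2\sum_{k<t}\nu^k. \tag{13}$$

Use the coordinates $\theta=\delta+\gamma(p+q)=1-\gamma\nu$ and $v=\gamma(p-q)/\theta$. Summing (13) against the rewards gives $J=(1+v)/2$. The inverse change of coordinates is

$$2\gamma p=\theta(1+v)-\delta,\qquad2\gamma q=\theta(1-v)-\delta. \tag{14}$$

So every point with $\theta\in[6\delta,1]$ and $|v|\le\frac12$ is a policy.

*Arbitrary scores.* Take an $\epsilon$-faithful score of horizon $H$, with $\epsilon$ small. By (14), its expectation is a polynomial $F(\theta,v)$ of degree at most $H$ in each variable, and $F(0,v)$ does not depend on $v$. Subtract a constant so that $F(0,v)=0$.

Let $f(v)=F(1,v)$ and $m=\max_{|v|\le1/2}|f(v)|$. Faithfulness gives $m>0$, and (F1) gives $|f'|\le2H^2m$ on $[-\frac12,\frac12]$.

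For $|v|\le\frac12-2\epsilon$ and $\theta\in[6\delta,1]$, both $F(\theta,v)$ and $f(v)$ lie between $f(v-2\epsilon)$ and $f(v+2\epsilon)$. Hence

$$|F(\theta,v)-f(v)|\le8\epsilon H^2m.$$

Extrapolating to $\theta=0$ with (F1) yields

$$|f(v)|\le8\epsilon H^2m\;T_H\!\left(\frac{1+6\delta}{1-6\delta}\right)\le8\epsilon H^2m\left(\frac{1+\sqrt{6\delta}}{1-\sqrt{6\delta}}\right)^{H}\le8\epsilon H^2m\,e^{6\sqrt\delta H}.$$

At the remaining $v\in[-\frac12,\frac12]$, the derivative bound adds at most $4\epsilon H^2m$. Maximizing over $v$ gives $1\le12\epsilon H^2e^{6\sqrt\delta H}$, which proves the first claim.

*Potentials.* Substituting (13) into (2) shows that the expected reshaped return is a constant plus $v\,\chi(\theta)/2$, where

$$\chi(\theta)=1-(1-\theta)^H+b\,\frac{\theta(1-\nu^H)}{\theta-\delta},\qquad b=\gamma^H\big(\phi(2)-\phi(1)-1\big),$$

and $\nu=(1-\theta)/\gamma$.

Suppose that this score is $\epsilon$-faithful. Comparing $v=\frac12$ with $v=0$ shows that $\chi>0$ on $[6\delta,1]$. Comparing $(\theta,\frac12)$ with $(\theta',\frac12-2\epsilon)$ gives $\chi(\theta)>(1-4\epsilon)\chi(\theta')$. Therefore

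$$\chi(\theta)-\chi(1)=O\big(\epsilon(1+|b|)\big)\qquad\text{on }[6\delta,1], \tag{15}$$

where constants may depend on $\gamma$.

As $\epsilon\to0$, the first claim forces $H\to\infty$. The coefficients of $b$ in $\chi(\frac12)$ and $\chi(1)$ then tend to the distinct limits $1/(1-2\delta)$ and $1/(1-\delta)$. So (15) at $\theta=\frac12$ gives $b=O(\epsilon+2^{-H})$.

Applying (15) at $\theta=6\delta$ now gives $(1-6\delta)^H=O(\epsilon+2^{-H})$. Since $1-6\delta>\frac12$, it follows that $(1-6\delta)^H=O(\epsilon)$. Finally, $-\log(1-6\delta)\le7\delta$ for $\delta\le0.01$, which proves the second claim. ∎
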